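# Worst-Case Communication Limits of Distributed Voltage Control under AC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed voltage controllers are usually analyzed on a linearized power flow model. There, a fixed feeder with smooth, strongly convex costs can be optimized to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ bits. This paper shows that the guarantee fails under the exact branch flow equations, even if only a stationary point is required. We consider joint active and reactive power control with a quadratic voltage penalty, on one balanced radial feeder with 44 identical lines. The substation voltage may be any value above the target, and the inverter capacities may be arbitrarily small. For a class of private, strongly convex costs whose curvature bounds do not depend on $\varepsilon$, every randomized protocol needs $\varepsilon^{-c}$ bits in the worst case to reach an $\varepsilon$-stationary point. Here $c>0$ is an absolute constant. For an $\varepsilon$-optimal point, the exact order is $1/\varepsilon$. The bounds allow synchronous broadcast and exact grid measurements, provided applied set-points are counted as messages. Consequently, no controller with a fixed state dimension and uniformly Lipschitz updates has a linear rate that is uniform over this class.

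## 1. Introduction

Distributed energy resources (DERs) can push feeder voltages above their target. Their active and reactive outputs can also be adjusted to correct the deviation. Since each owner knows only its own operating cost, good set-points have to be found by exchanging information. A basic question is how much must be exchanged.

Earlier work can be grouped by control architecture. In centralized control the obstacle is computation. Convex relaxation is exact on radial networks under conditions that keep the upper voltage limits from binding (Gan et al., 2015), while AC feasibility on trees is NP-hard in general (Lehmann et al., 2016). In local control nothing is exchanged, and natural classes of controllers can then fail to regulate the voltage (Bolognani et al., 2019).

Distributed control has well-developed guarantees for convex models. These cover relaxed power flow (Peng and Low, 2014), quantized messages (Magnússon et al., 2019) and delays (Magnússon et al., 2020). Wang et al. (2019) propose an asynchronous controller for both active and reactive power, with general convex costs having Lipschitz gradients. Their analysis uses the linearized model, whose error they put at about one percent. For nonlinear models there are convergence results with local guarantees (Gan and Low, 2016; Jiang et al., 2019). One might therefore expect that a small nonlinearity is cheap to handle, at least if global optimality is given up.

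This paper shows that this expectation is false in the worst case. We keep the objective and the device constraints of Wang et al. and restore the exact power flow equations. On a fixed homogeneous feeder whose substation voltage exceeds the target, with a suitable fixed class of smooth, strongly convex costs, we prove the following.

- An $\varepsilon$-stationary point requires $\varepsilon^{-c}$ bits (Theorem 6).
- An $\varepsilon$-optimal point requires $\Theta(1/\varepsilon)$ bits. Up to a constant factor, nothing beats uploading all cost functions to the substation (Theorem 7).
- Lipschitz iterative controllers, synchronous or not, have at best a polynomial worst-case rate (Corollary 8).

The linearized problem with the same costs needs only $O(\log(1/\varepsilon))$ bits. At small capacities, so does the AC problem if the substation voltage is below the target, or if it is close to the target and only reactive power is controlled (Proposition 10). Near nominal operation, the difficulty thus comes from combining over-voltage with joint active and reactive control.

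The communication model is that of Tsitsiklis and Luo (1987), who treated convex problems. The closest lower bounds concern queries for stationary points in the plane (Vavasis, 1993; Bubeck and Mikulincer, 2020), communication for discrete local search (Babichenko et al., 2019), and communication for potential games (Babichenko and Rubinstein, 2020). We borrow a trench-shaped landscape from the first two papers and a lifted hidden path from the last two.

Those results let the adversary choose nonconvex functions. Here every private function is convex and has two variables, and the only coupling is the fixed, public power flow. The new step is to show that a feeder can *multiply* functions held by different buses (Lemmas 2 and 3). To our knowledge, no polynomial communication lower bound was known for stationary points of an optimal power flow problem.

Section 2 collects the preliminaries and the network model, and Section 3 states the problem. Section 4 constructs the feeder. Section 5 proves the communication bounds. Section 6 draws consequences for implementations, and Section 7 concludes.

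## 2. Preliminaries and System Modeling

### 2.1 Preliminaries

We identify $\mathbb C$ with $\mathbb R^2$, write $z^*$ for the conjugate and $|\cdot|$ for the Euclidean norm. The projection onto a closed convex set $\Omega$ is $\mathcal P_\Omega$. "Smooth" means $C^\infty$.

A promise problem is a Boolean function defined on a subset of the inputs. We write $R^{\rm dt}$ for randomized query complexity and $R^{\rm cc}$ for public-coin communication complexity between two parties, Alice and Bob. Both allow error $1/3$. Three published results are used.

**Fact A** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Deciding whether Alice's and Bob's subsets of $\{1,\dots,K\}$ intersect has $R^{\rm cc}=\Omega(K)$.

**Fact B** (Chattopadhyay et al., 2021). There is an absolute constant $C_0$ with the following property. Let $P$ be a promise problem on $n_0$ bits and let $b=\lceil C_0\log n_0\rceil$. For each input position $e$, give Alice a word $a_e\in\{0,1\}^b$ and Bob a word $b_e\in\{0,1\}^b$. Let $P\circ{\rm IP}$ be the problem of evaluating $P$ on the bits $\langle a_e,b_e\rangle \bmod 2$. Then $R^{\rm dt}(P)=O(R^{\rm cc}(P\circ{\rm IP})+1)$.

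**Fact C** (Bronshtein, 1976). A family of uniformly bounded, uniformly Lipschitz convex functions on a compact convex subset of $\mathbb R^2$ has an $\varepsilon$-net of size $2^{O(1/\varepsilon)}$ in the supremum norm.

### 2.2 System Modeling

A radial feeder has a substation $0$ and buses $1,\dots,N$. Bus $j$ is joined to its parent $j^-$ by a line of impedance $z_j$, with positive resistance and reactance. We write $k\succeq j$ if $k$ lies in the subtree rooted at $j$, and $N_j$ for the size of that subtree.

Let $V_j$ be half the squared voltage magnitude, with $V_0>0$ fixed. Let $s_j=p_j+\mathrm iq_j$ be the net injection, $S_j$ the power sent from $j$ toward $j^-$, and $\ell_j$ the squared current on that line. The exact branch flow equations (Baran and Wu, 1989) are

$$
S_j=s_j+\sum_{k:\,k^-=j}(S_k-z_k\ell_k),\qquad
V_j=V_{j^-}+\operatorname{Re}(z_j^*S_j)-\tfrac12|z_j|^2\ell_j,\qquad
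\ell_j=\frac{|S_j|^2}{2V_j}.\tag{1}
$$

Setting $\ell=0$ in the first two equations gives the linearized model. At $s=0$, system (1) has the solution $S=0$, $\ell=0$, $V_j=V_0$, and its Jacobian there is triangular and invertible. Hence there is a locally unique smooth solution $V(s)$ near $s=0$. All feasible sets below lie inside its domain.

For a target $V^o>0$, define

$$
\Phi(s)=\frac12\sum_{j=1}^N\bigl(V_j(s)-V^o\bigr)^2,\qquad \theta=\frac{V_0-V^o}{2V_0}<\frac12 .
$$

**Lemma 1.** Let $T_k=\sum_{j\succeq k}s_j$. Then

$$
s^T\nabla^2\Phi(0)\,s=\sum_j\Bigl(\sum_{k\preceq j}\operatorname{Re}(z_k^*T_k)\Bigr)^2-\theta\sum_k\omega_k|T_k|^2,\tag{2}
$$

where all indices range over $1,\dots,N$ and

$$
\omega_k=N_k|z_k|^2+2\sum_{i\prec k}N_i\operatorname{Re}(z_i^*z_k)>0 .
$$

*Proof.* By (1), $\ell_k=|T_k|^2/(2V_0)+O(|s|^3)$ and

$$
V_j-V_0=\sum_{i\preceq j}\Bigl(\operatorname{Re}(z_i^*T_i)-\sum_{k\succ i}\operatorname{Re}(z_i^*z_k)\ell_k-\tfrac12|z_i|^2\ell_i\Bigr).
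$$

The loss terms in $\sum_j(V_j-V_0)$ add up to $-\frac12\sum_k\omega_k\ell_k$. Substituting into

$$
\Phi(s)=\Phi(0)+(V_0-V^o)\sum_j(V_j-V_0)+\tfrac12\sum_j(V_j-V_0)^2
$$

gives (2). ∎

## 3. Problem Formulation

The voltage control problem is

$$
\min_{s\in\Omega}\ f(s)=\Phi(s)+\sum_{j=1}^N g_j(s_j),\qquad \Omega=\prod_j\Omega_j,\tag{3}
$$

where each $\Omega_j\subset\mathbb R^2$ is compact and convex. In the lower bounds, $\Omega_j$ is either $\{0\}$ or an inverter capacity disc centered at the origin.

**Assumption 1.** For fixed constants $0<\mu\le\vartheta$, each $g_j$ is $\mu$-strongly convex on $\Omega_j$, has a $\vartheta$-Lipschitz gradient there, and satisfies $|g_j|,|\nabla g_j|\le\vartheta$ there. Such costs are called *admissible*.

**Definition 1.** A point $s\in\Omega$ is *$\varepsilon$-optimal* if $f(s)\le\min_\Omega f+\varepsilon$. It is *$\varepsilon$-stationary* if

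$$
\operatorname{res}(s):=\bigl|s-\mathcal P_\Omega(s-\nabla f(s))\bigr|\le\varepsilon .
$$

The residual vanishes exactly at the KKT points of (3), including saddle points.

**Definition 2.** In a *protocol*, all buses know the feeder, $V^o$, $\Omega$, $\mu$, $\vartheta$ and $\varepsilon$, while only bus $j$ knows $g_j$. The buses share random bits and have unlimited computing power. They write bits on a common board, whose contents determine, together with the random bits, who writes next. At the end, each bus outputs its own $s_j$.

Let $\mathrm{CC}_{\rm stat}(\varepsilon)$ be the least worst-case number of bits written by a protocol that outputs an $\varepsilon$-stationary point with probability at least $2/3$ for all admissible costs. Define $\mathrm{CC}_{\rm opt}(\varepsilon)$ likewise for $\varepsilon$-optimal points.

**Remark 1 (Delays and measurements).** The board delivers every message to every bus at once, so the lower bounds owe nothing to delays or to the communication graph. Feedback from the grid is also covered if applied set-points are finite words written on the board. Every voltage and flow is then a public function of the board, so exact measurements are free.

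Unless a constant is called absolute, it may depend on the feeder, $V^o$, $\Omega$, $\mu$ and $\vartheta$. It never depends on $\varepsilon$ or on the private costs.

## 4. A Feeder That Multiplies

Let $m=14$. The feeder $\mathcal F$ has $N=3m+2=44$ buses besides the substation, and all its lines have the same impedance $z$.

- The substation feeds one hub bus.
- The hub feeds a leaf $D$ and $m$ junction buses.
- Junction $i$ feeds two leaves $A_i$ and $B_i$, called *terminals*. These three buses form *fork* $i$.

Only $D$ and the terminals are controllable. We rotate all power coordinates so that the first axis points along $z$. Define

$$
\mathcal W=\Bigl\{w:\ \sum_{i=1}^m(w_{A_i}+w_{B_i})=0\Bigr\},
$$

with no restriction on $w_D$.

### 4.1 A flat valley

We first choose public costs for which (3) has a two-dimensional set of minimizers.

**Lemma 2.** Let $V_0>V^o$. There are smooth, strongly convex functions $g,g_D$ near the origin, a smooth map $\sigma(x)=(x,\dots,x,\sigma_D(x))$, a constant $c_0>0$, and arbitrarily small radii $\rho,\rho_D$ with the following properties. Give each terminal the disc of radius $\rho$ and the cost $g$. Give $D$ the disc of radius $\rho_D$ and the cost $g_D$. Let $f_0$ be the resulting objective. Then, for $|x|\le\rho$:

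1) $|\sigma_D(x)|\le\rho_D/2$, $f_0(\sigma(x))=0$ and $\nabla f_0(\sigma(x))=0$.

2) $w^T\nabla^2f_0(s)\,w\ge c_0|w|^2$ for all $s\in\Omega$ and $w\in\mathcal W$.

3) Let $H(x)$ be the compression of $\nabla^2f_0(\sigma(x))$ to $\mathcal W$. There are smooth symmetric $2\times2$ matrices $\Lambda(x),\Gamma(x)$ such that, for all $v\in\mathcal W$ with $v_D=0$,

$$
\tfrac12v^TH^{-1}v=\sum_{i=1}^m\bigl(v_{A_i}^T\Lambda v_{A_i}+v_{B_i}^T\Lambda v_{B_i}+v_{A_i}^T\Gamma v_{B_i}\bigr).\tag{4}
$$

Moreover, $\gamma(x):=e^T\Gamma(x)e\ne0$ for some fixed vector $e$.

These properties persist when $\rho$ is decreased.

*Proof.* The form (2) is proportional to $|z|^2$. Scaling the costs by the same factor, we may compute with $|z|=1$. The weights $\omega_k$ are then $44$ at the hub, $89$ at $D$, $91$ at a junction and $95$ at a terminal.

*Symmetric directions.* Let every terminal inject $x=(x_1,x_2)$, let $D$ inject $y=(y_1,y_2)$, and put $T=2mx+y$. Then (2) equals $Q(x,y)-2m\cdot277\,\theta|x|^2$, where

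$$
Q(x,y)=T_1^2+(T_1+y_1)^2+m(T_1+2x_1)^2+2m(T_1+3x_1)^2-44\theta|T|^2-89\theta|y|^2 .
$$

In particular, $Q(0,y)=47y_1^2-133\theta|y|^2$.

Since $0<\theta<1/2$, there is a unit vector $\nu$ with $\nu_1^2=2\theta$. It satisfies $Q(0,\nu)=-39\theta$. Put

$$
G_D(y)=-Q(0,y)+\theta\langle\nu,y\rangle^2+K\langle\nu^\perp,y\rangle^2 .
$$

As $G_D(\nu)=40\theta>0$, this form is positive definite for large $K$. The form $\widetilde Q=Q+G_D$ is positive definite on $\{x=0\}$.

Consider the two vectors $(x,y)=((0,1),0)$ and $(x,y)=(-\nu/(2m),\nu)$. The first has $x_1=T_1=0$ and $y=0$, and the second has $T=0$. Hence they are $\widetilde Q$-orthogonal. The values of $\widetilde Q$ on them are

$$
-176m^2\theta<0\qquad\text{and}\qquad 2\theta\Bigl(1+\frac{11}{2m}\Bigr)-89\theta+40\theta<0 .
$$

Their $x$-components span $\mathbb R^2$, so $\min_y\widetilde Q(x,y)$ is negative definite in $x$.

*The costs.* Let $g_D(y)=\frac12G_D(y)-\langle\nabla_D\Phi(0),y\rangle$. The implicit function theorem gives a smooth $\sigma_D$ with $\sigma_D(0)=0$ and $\nabla_D(\Phi+g_D)(\sigma(x))=0$. Define

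$$
g(x)=-\frac1{2m}(\Phi+g_D)(\sigma(x)).
$$

Its Hessian $G$ at the origin satisfies

$$
x^TGx=277\theta|x|^2-\frac1{2m}\min_y\widetilde Q(x,y),
$$

so $G\succ277\theta I$.

By construction, $f_0\circ\sigma=0$ and $\nabla_Df_0=0$ along $\sigma$. The function $f_0$ is invariant under permutations of the forks and under the swap of the terminals of any fork. Hence all terminal gradients at $\sigma(x)$ are equal. Differentiating $f_0\circ\sigma=0$ shows that their sum is zero, so each vanishes.

*The other directions.* By the same symmetry, $H(x)$ preserves three mutually orthogonal subspaces that span $\mathcal W$:

- the coordinates of $D$;
- the vectors equal to $(\xi_i,\xi_i)$ on fork $i$, with $\sum_i\xi_i=0$;
- the vectors equal to $(\xi_i,-\xi_i)$ on fork $i$.

On the last two it acts on each $\xi_i$ by symmetric matrices $P_+(x)$ and $P_-(x)$, respectively. From (2),

$$
P_+(0)=G+\operatorname{diag}(11,0)-277\theta I,\qquad P_-(0)=G+\operatorname{diag}(1,0)-95\theta I .
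$$

These matrices are positive definite and distinct. The $D$-block is $\widetilde Q(0,\cdot)$, which is also positive definite. Assertion 2) therefore holds near the origin by continuity.

Splitting $(v_{A_i},v_{B_i})$ into its symmetric and antisymmetric parts gives (4) with

$$
\Lambda=\tfrac14(P_+^{-1}+P_-^{-1}),\qquad\Gamma=\tfrac12(P_+^{-1}-P_-^{-1}).
$$

Since $\Gamma(0)$ is symmetric and nonzero, $e^T\Gamma(0)e\neq0$ for some $e$. Finally, choose $\rho_D$ small, and then $\rho$ small. ∎

From now on we fix these data. Let $\mu$ be half of a common strong convexity modulus of $g$ and $g_D$ on their discs. Let $\vartheta$ exceed the bounds on their values, gradients and Hessians by one. We call this the *hard setting*.

### 4.2 Products of private functions

A small change of cost at a terminal pushes the solution off the valley. Two pushes in the same fork interact through the last term of (4). The next lemma cancels all other leading terms.

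**Lemma 3.** There is an absolute constant $C\ge1$ such that the following holds in the hard setting for all sufficiently large $M$. Let $\alpha_r,\beta_r$, $r=1,\dots,4$, be smooth functions supported in $\{|x|\le0.8\rho\}$, with $C^7$ norms at most $M$. Put

$$
F(x)=\frac{|x|^2}{2\rho^2}-\sum_{r=1}^4\alpha_r(x)\beta_r(x).
$$

For every $0<\kappa\le M^{-2C}$ there are admissible costs such that:

1) the costs of the buses $B_i$ do not depend on the $\alpha_r$, and all other costs do not depend on the $\beta_r$;

2) for every $\kappa^3$-stationary point $s$ of (3), some $x$ satisfies $|s_{A_1}-x|+|\nabla F(x)|\le M^C\kappa$.

*Proof.* In this proof, $O(\cdot)$ hides a power of $M$ with an absolute exponent. We take $C$ larger than all these exponents.

*Construction.* Write $[\alpha,\beta]=\nabla\alpha^T\Gamma\nabla\beta$ and $u(x)=\langle e,x\rangle$, so that $[u,u]=\gamma$. The product rule gives

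$$
[u\alpha,u\beta]-\tfrac12[u^2\alpha,\beta]-\tfrac12[\alpha,u^2\beta]=\gamma\,\alpha\beta .\tag{5}
$$

For each $r$, assign to three forks the pairs

$$
(\chi_{A_i},\chi_{B_i})=\Bigl(\frac{u\alpha_r}{\gamma},\,u\beta_r\Bigr),\quad\Bigl(-\frac{u^2\alpha_r}{2\gamma},\,\beta_r\Bigr),\quad\Bigl(-\frac{\alpha_r}{2\gamma},\,u^2\beta_r\Bigr).
$$

This uses twelve forks. Assign $(-\sum_{i\le12}\chi_{A_i},\,0)$ to fork 13 and $(0,\,-\sum_{i\le12}\chi_{B_i})$ to fork 14. With $j$ ranging over the terminals, we obtain

$$
\sum_j\chi_j=0,\qquad\sum_i[\chi_{A_i},\chi_{B_i}]=\sum_r\alpha_r\beta_r .
$$

Let $\psi_j=\nabla\chi_j^T\Lambda\nabla\chi_j$, and add $|x|^2/(2\rho^2)$ to $\psi_{A_1}$. Give terminal $j$ the cost

$$
g_j=g+\kappa\chi_j+\kappa^2\psi_j,
$$

and keep $g_D$. The perturbations are $O(\kappa)$ in $C^2$, so the costs are admissible. Assertion 1) is clear.

Let $v(x)$ have terminal components $\nabla\chi_j(x)$ and $D$-component zero. Then $v(x)\in\mathcal W$, and (4) gives

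$$
\sum_j\psi_j-\tfrac12v^TH^{-1}v=F.\tag{6}
$$

*Distance from the valley.* Let $s$ be $\kappa^3$-stationary. Replace it by $\mathcal P_\Omega(s-\nabla f(s))$, which moves it by at most $\kappa^3$. The projection inequality and the Lipschitz continuity of $\nabla f$ then give

$$
\langle\nabla f(s),d\rangle\ge-O(\kappa^3)|d|\quad\text{for every feasible direction }d\text{ at }s.\tag{7}
$$

Let $x$ be the mean of the terminal components of $s$, and let $w=s-\sigma(x)\in\mathcal W$. The direction $-w$ is feasible. Lemma 2 gives $\langle\nabla f_0(s),w\rangle\ge c_0|w|^2$, and hence

$$
c_0|w|\le|\nabla f(s)-\nabla f_0(s)|+O(\kappa^3)=O(\kappa).\tag{8}
$$

Put $E(x,w)=f(\sigma(x)+w)$, and let $\partial$ denote the derivative in either coordinate of $x$. Both $f_0$ and $\nabla f_0$ vanish along $\sigma$, and $\sum_j\chi_j=0$. Taylor expansion in $w$ therefore gives

$$
\partial E=\tfrac12w^T(\partial H)w+\kappa\langle\partial v,w\rangle+\kappa^2\sum_j\partial\psi_j+O(\kappa^3),\tag{9}
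$$

with $H$, $v$ and $\psi_j$ evaluated at $x$.

*Points near the boundary.* Suppose $|x|>0.9\rho$. By (8), each $\chi_j$ vanishes near $s_j$, so (8) improves to $|w|=O(\kappa^2)$. Then (9) gives $\nabla_xE=\kappa^2x/\rho^2+O(\kappa^3)$.

The direction $d=-\sigma'(x)x$ is feasible. Indeed, its terminal components equal $-x$, we have $\langle s_j,x\rangle>0$ at every terminal, and $s_D$ is interior to its disc. But

$$
\langle\nabla f(s),d\rangle=-\langle\nabla_xE,x\rangle\le-0.8\kappa^2+O(\kappa^3),
$$

which contradicts (7).

*Interior points.* Thus $|x|\le0.9\rho$. By (8), $s$ is interior to $\Omega$, and (7) gives $\nabla f(s)=O(\kappa^3)$. Projecting this equation onto $\mathcal W$ yields $Hw+\kappa v=O(\kappa^2)$, that is,

$$
w=-\kappa H^{-1}v+O(\kappa^2).
$$

Substitute this into (9) and use (6):

$$
O(\kappa^3)=\partial E=\kappa^2\,\partial\Bigl(\sum_j\psi_j-\tfrac12v^TH^{-1}v\Bigr)+O(\kappa^3)=\kappa^2\,\partial F+O(\kappa^3).
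$$

Hence $\nabla F(x)=O(\kappa)$. Together with (8), this proves 2). ∎

## 5. Stationarity and Optimality

We now construct a function $F$ of the form in Lemma 3 whose stationary points are expensive to find. We then treat global optimality.

### 5.1 A hidden route

A *track system* has $n$ consecutive slots and at most $2n$ lanes. Each slot has one *connector*, which leads from one specified lane to another. A *move* in a slot either stays in some lane or takes the connector of that slot. A *route* starts in lane $0$ and makes one move per slot, each beginning where the previous one ended.

**Lemma 4.** For every large $k$ there are a two-party promise problem with $R^{\rm cc}=\Omega(2^k)$ and a public track system with $2^k\le n\le2^{O(k)}$, with absolute constants, such that:

1) every valid input pair determines a route, whose final lane determines the answer;

2) for every move $\tau$, Alice can compute a bit $a_\tau$ and Bob a bit $b_\tau$ such that the route uses $\tau$ exactly when $a_\tau b_\tau=1$.

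*Proof.* *The query problem.* Let $L=(k+1)2^k$. Take the layered graph with vertices $(t,u)$, where $0\le t\le L$ and $u\in\{0,1\}^k$. An edge into layer $t$ deletes the first bit of $u$ and appends a bit $r_t$. The input is the edge indicator of a path from $(0,0^k)$ to layer $L$, and the answer is $r_L$.

Choose $r_1,\dots,r_L$ uniformly, and consider a deterministic algorithm with $q<2^k$ queries. In a modified run, answer the $i$-th query truthfully if its edge enters a layer $t\le i(k+1)$, and answer zero otherwise.

The $i$-th query of this run depends only on $r_1,\dots,r_{(i-1)(k+1)}$. If $t>i(k+1)$, the true answer depends on the $k+1$ fresh bits $r_{t-k},\dots,r_t$ and equals one with probability $2^{-k-1}$. The two runs therefore differ with probability at most $q2^{-k-1}$. The modified output is independent of $r_L$, so the success probability is at most $\frac12+q2^{-k-1}$.

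Hence $R^{\rm dt}\ge2^k/3$. By Fact B, the composed problem, whose words have length $O(k)$, has $R^{\rm cc}=\Omega(2^k)$.

*The track system.* Besides lane $0$, create:

- a lane $(e,a)$ for each edge $e$ and each possible word $a$ of Alice;
- a lane $(v,\mathbf a)$ for each vertex $v$ and each assignment $\mathbf a$ of Alice's words to the at most four edges at $v$.

Create connectors from lane $0$ to all lanes of the source vertex. Create a connector from $(v,\mathbf a)$ to $(e,\mathbf a_e)$ when $e$ leaves $v$, and from $(e,\mathbf a_e)$ to $(v,\mathbf a)$ when $e$ enters $v$. List the connectors in the order of the layers, with vertex-to-edge connectors before the following edge-to-vertex ones, and give each its own slot. The route follows the hidden path through the lanes labeled by Alice's actual words. This gives 1) and the size bounds.

For 2), there are three cases.

- Alice alone decides all moves that begin in lane $0$.
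- For a stay in lane $(e,a)$, Alice checks that $a_e=a$ and that the slot lies between her entry and exit connectors for $e$. Bob checks that $\langle a,b_e\rangle$ is odd.
- Every other move involves a lane $(v,\mathbf a)$. Alice checks that $\mathbf a$ agrees with her input. Assuming that it does, Bob can compute which edges at $v$ are on the path, and hence whether the move is used. ∎

### 5.2 Stationary points

Let $\delta=n^{-2}$. Place lanes $0,1,2,\dots$ at heights $0,4\delta,8\delta,\dots$ in a plane with coordinates $(t,y)$.

**Lemma 5.** For large $n$, Alice can construct smooth functions $\alpha_1,\dots,\alpha_4$, and Bob smooth functions $\beta_1,\dots,\beta_4$, supported in the disc of radius $0.8$ and with $C^7$ norms $n^{O(1)}$, such that

$$
F_*(t,y)=\tfrac12(t^2+y^2)-\sum_{r=1}^4\alpha_r\beta_r
$$

has the following property. If $|\nabla F_*(t,y)|\le c_1\delta$, then $y$ is within $\delta$ of the height of the final lane. The constant $c_1>0$ and the exponent are absolute.

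*Proof.* Divide $[\frac14,\frac12]$ into $n$ equal slots. For each move $\tau$, let $Y_\tau(t)$ be a fixed smooth step, rescaled to pass from the initial to the final height of $\tau$ within the middle third of its slot. Joining the moves of the route gives a smooth function $Y(t)$, with $0\le Y\le8/n$ and $|Y'|=O(1)$.

Choose three public ingredients.

- Smooth functions $\pi_1,\dots,\pi_n$ with $\sum_i\pi_i^2=1$ and $C^7$ norms $n^{O(1)}$. The function $\pi_i$ is supported in slot $i$ enlarged by a third of a slot on each side, except that $\pi_1$ and $\pi_n$ extend to $-\infty$ and $+\infty$.
- A depth $d=d_0^2$, with $d_0$ smooth and supported in $[-\frac34,\frac34]$. We require that $d$ be nondecreasing on $(-\infty,\frac12]$ and equal to $1+t$ on $[-\frac12,\frac12]$.
- The bump $\varphi(\eta)=\exp(-\eta^2/(1-\eta^2))$ for $|\eta|<1$, extended by zero. Put $h=\varphi^2$.

For a move $\tau$ in slot $i$, let

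$$
\varphi_\tau(t,y)=d_0(t)\,\pi_i(t)\,\varphi\bigl((y-Y_\tau(t))/\delta\bigr).
$$

Sort the moves into four classes, by the parity of the slot and by whether the move is a stay or a connector. Within a class, the supports are disjoint. Let $\alpha_r=\sum a_\tau\varphi_\tau$ and $\beta_r=\sum b_\tau\varphi_\tau$, summed over class $r$. The support and derivative bounds follow.

On the support of $\pi_i$, the function $Y_\tau$ of the move used in slot $i$ coincides with $Y$. Lemma 4 therefore gives

$$
F_*(t,y)=\tfrac12(t^2+y^2)-d(t)\,h\Bigl(\frac{y-Y(t)}{\delta}\Bigr).
$$

Suppose $|\nabla F_*|\le c_1\delta$. We exclude three regions.

*(a) $t\le\frac14$.* Here $Y=0$, and the two terms of $\partial_yF_*=y-dh'/\delta$ have the same sign. Thus $|y|\le c_1\delta$, and $h\ge\frac12$ if $c_1$ is small. Then $\partial_tF_*=t-d'h\le-\frac14$, a contradiction.

*(b) $t\ge\frac14$ and $|y-Y(t)|\ge\delta$.* Here $\nabla F_*=(t,y)$ has norm at least $\frac14$.

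*(c) $\frac14\le t\le\frac12$ and $|y-Y(t)|<\delta$.* Here

$$
\partial_tF_*+Y'\partial_yF_*=t+yY'-h,\qquad yY'=O(1/n).
$$

So $h\in[\frac18,\frac34]$ for large $n$. At such values, $|h'|$ is bounded below by a positive constant. Since $d\ge1$, we get $|\partial_yF_*|=\Omega(1/\delta)$, a contradiction.

Thus $t>\frac12$ and $|y-Y(t)|<\delta$. There, $Y(t)$ is the height of the final lane. ∎

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Consider the feeder $\mathcal F$, with any common line impedance and any $V_0>V^o$. In the hard setting, whose capacities can be taken arbitrarily small,

$$
\mathrm{CC}_{\rm stat}(\varepsilon)\ge\varepsilon^{-c}\qquad\text{for all sufficiently small }\varepsilon .
$$

*Proof.* Take an instance from Lemma 4. Apply Lemma 3 to $F(x)=F_*(x/\rho)$, with $M=n^{C_1}$ for a large absolute $C_1$, and with $\kappa=M^{-2C}n^{-3}$. Then $\kappa^3\ge2^{-C_2k}$ for an absolute $C_2$. Given $\varepsilon$, choose $k=\lfloor C_2^{-1}\log_2(1/\varepsilon)\rfloor$, so that $\varepsilon\le\kappa^3$.

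Bob simulates the buses $B_i$, and Alice simulates all others. Each can construct the required costs without communication. They run a protocol for an $\varepsilon$-stationary point.

If it succeeds, Lemma 3 gives a point $x$ with $|s_{A_1}-x|+|\nabla F(x)|\le n^{-3}$. For large $n$, Lemma 5 applies at $x/\rho$, and the second coordinate of $s_{A_1}/\rho$ is less than $2\delta$ from the final height. The lanes are $4\delta$ apart, so Alice identifies the final lane and announces the answer.

Hence $\mathrm{CC}_{\rm stat}(\varepsilon)+1=\Omega(2^k)$, and the claim holds with $c=1/(2C_2)$. ∎

### 5.3 Global optimality

**Theorem 7.** On every fixed feeder of Section 2.2, under Assumption 1,

$$
\mathrm{CC}_{\rm opt}(\varepsilon)=O(1/\varepsilon),\qquad\mathrm{CC}_{\rm stat}(\varepsilon)=O(1/\varepsilon^2).
$$

Both bounds are attained deterministically, using only messages between neighbors, under arbitrary finite delays. In the hard setting, $\mathrm{CC}_{\rm opt}(\varepsilon)=\Theta(1/\varepsilon)$.

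*Proof.* *Upper bounds.* By Fact C, each bus can describe its cost to uniform accuracy $\varepsilon/(4N)$ with $O(1/\varepsilon)$ bits. The descriptions are forwarded to the substation. It minimizes the approximate objective over a public net of $\Omega$ with $\varepsilon^{-O(1)}$ points, fine enough to contain an $(\varepsilon/2)$-optimal point. It then sends back the index of the minimizer, which is $\varepsilon$-optimal. Timing plays no role.

Let $L_f\ge1$ be a uniform Lipschitz constant of $\nabla f$. A projected gradient step with step size $1/L_f$ lowers $f$ by at least $\operatorname{res}(s)^2/(2L_f)$. Every $\varepsilon^2/(2L_f)$-optimal point is therefore $\varepsilon$-stationary.

*Lower bound.* For small $r$, choose $K=\Omega(r^{-2})$ points $x_1,\dots,x_K$ in the terminal disc, at mutual distances at least $3r$. Let $\phi:\mathbb R^2\to[0,1]$ be smooth and supported in the unit disc, with $\phi(0)=1$. Given $X,X'\subset\{1,\dots,K\}$, subtract

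$$
ar^2\sum_{i\in X}\phi\bigl((x-x_i)/r\bigr)
$$

from the cost $g$ of $A_1$, and the corresponding sum over $X'$ from the cost of $B_1$. For a small constant $a\le c_0/8$, the costs remain admissible.

Lemma 2 gives

$$
f_0(s)\ge\frac{c_0}2|w|^2\ge\frac{c_0}4|s_{A_1}-s_{B_1}|^2 ,
$$

where $w$ is defined as in the proof of Lemma 3.

If $i\in X\cap X'$, then $f(\sigma(x_i))=-2ar^2$. Conversely, suppose $f(s)<-ar^2$. Then $s_{A_1}$ is within $r$ of some $x_i$ with $i\in X$, and $s_{B_1}$ is within $r$ of some $x_{i'}$ with $i'\in X'$. If $i\ne i'$, then $f(s)\ge c_0r^2/4-2ar^2\ge0$, which is impossible.

Take $\varepsilon=ar^2/2$. If the sets intersect, the component $s_{A_1}$ of any $\varepsilon$-optimal point identifies a common element. Alice sends her candidate element of $X$, if there is one, and Bob checks it. By Fact A,

$$
\mathrm{CC}_{\rm opt}(\varepsilon)+O(\log K)=\Omega(K)=\Omega(1/\varepsilon).\qquad∎
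$$

**Remark 2 (Scope).** These are worst-case bounds. The feeder and the class of costs are fixed, but the hard member of the class depends on $\varepsilon$. The modulus $\mu$ depends on the over-voltage. Linear convergence near a nondegenerate minimum, with constants depending on the instance, is not excluded. The exponent $c$ given by the proof is small.

## 6. Implementation

### 6.1 Iterative controllers

Controllers are usually written with real-valued messages. Consider any recursion

$$
\xi_j(t)=U_{j,t}\bigl(\xi(0),\dots,\xi(t-1)\bigr),\qquad\xi(0)=0,\tag{10}
$$

in which the state $\xi_j$ has a fixed dimension. The set-point $s_j(t)$ is the projection of its first two coordinates onto $\Omega_j$. The map $U_{j,t}$ may depend arbitrarily on $g_j$, but not on the other costs. We assume that, for some $L_0\ge1$ independent of $t$ and of the costs, it is $L_0$-Lipschitz in the maximum norm and has norm at most $L_0$ at the origin.

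This form includes idle steps and stale information under any fixed schedule. It also includes exact voltage measurements, which are Lipschitz functions of the states. Asynchronous primal-dual schemes with measured voltages, such as that of Wang et al. (2019), are of this type.

**Corollary 8.** In the hard setting, for every controller (10) and every sufficiently large $J$, some admissible costs give $\operatorname{res}(s(J))>J^{-3/c}$.

*Proof.* Suppose instead that the residual is always at most $\varepsilon=J^{-3/c}$. Simulate $J$ steps on the board, rounding every new state to accuracy $\eta$. The accumulated error is at most $JL_0^J\eta$, and all states have norm $2^{O(J)}$.

The residual is uniformly Lipschitz, so some $\eta=\varepsilon2^{-O(J)}$ yields a $2\varepsilon$-stationary point. The simulation uses $O(J^2)$ bits. Theorem 6 requires $(2\varepsilon)^{-c}=\Omega(J^3)$ bits, a contradiction for large $J$. ∎

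### 6.2 Buses that aggregate quadratic-cost units

The fine structure of the hard costs can arise from simple devices. Call a cost *$K$-elementary* if it is the least cost of splitting the injection of the bus among:

- one unconstrained unit with a strongly convex quadratic cost in $(p,q)$;
- at most $K$ generating or consuming units, each with a fixed power factor, a bounded output range and a convex quadratic cost.

**Proposition 9.** If $\rho$ is sufficiently small, Theorem 6 remains true when all costs are $K$-elementary with $K=\varepsilon^{-O(1)}$, after adjusting $\mu$, $\vartheta$ and $c$.

*Proof.* Let $g_j$ be a terminal cost from the proof of Theorem 6, and let $G=\nabla^2g(0)$. Up to a constant,

$$
\tilde g(x)=\rho^{-2}g_j(\rho x)-\rho^{-1}\langle\nabla g(0),x\rangle
$$

is arbitrarily close to $\frac12x^TGx$ in $C^6$ on any fixed disc, provided that $\rho$ and then $\varepsilon$ are small. On the disc $\mathcal B=\{|\lambda|\le2\|G\|\}$, its price response is therefore

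$$
(\nabla\tilde g)^{-1}(\lambda)=G^{-1}\lambda+\nabla R(\lambda),
$$

with $R$ small in $C^5$ on a neighborhood of $\mathcal B$.

Cut $R$ off outside $\mathcal B$ and expand it in a Fourier series $\sum_kc_k\cos(\langle k,\lambda\rangle+\phi_k)$. For $k\neq0$ we have $0\le c_k\le a|k|^{-5}$, with $a$ small. On $\mathcal B$ the response equals

$$
\Bigl(G^{-1}-\sum_kc_kkk^T\Bigr)\lambda+\sum_kc_k\bigl(\langle k,\lambda\rangle-\sin(\langle k,\lambda\rangle+\phi_k)\bigr)k .
$$

The matrix is uniformly positive definite. Each term of the second sum is $k$ times a nondecreasing function of $\langle k,\lambda\rangle$.

Drop the terms of that sum with $|k|>1/\eta$. Replace each remaining function by its piecewise linear interpolant with mesh $\eta$ over the range needed on $\mathcal B$, extended by constants. The error on $\mathcal B$ is $O(\eta)$. The result is an affine map plus $O(\eta^{-4})$ clipped ramps, each directed along its own $k$.

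Such a ramp is the price response of a fixed-power-factor unit with a quadratic cost. The affine map is the response of the unconstrained unit. Responses add under aggregation, so their sum is the inverse gradient of an elementary cost.

This sum is strongly monotone and Lipschitz with uniform constants. The elementary cost therefore has uniform curvature bounds, and its gradient is within $O(\eta)$ of $\nabla\tilde g$ on the unit disc. Undo the scaling, and take $\eta$ to be a small multiple of $\varepsilon$. Every $(\varepsilon/2)$-stationary point for the new costs is then $\varepsilon$-stationary for the old ones. Each bus makes this replacement locally, so Theorem 6 applies. ∎

### 6.3 When logarithmically many bits suffice

**Proposition 10.** Fix any radial feeder and suppose Assumption 1 holds. Then $O(\log(1/\varepsilon))$ bits suffice for a point that is both $\varepsilon$-optimal and $\varepsilon$-stationary in each of the following cases:

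1) the linearized model replaces (1);

2) $V_0<V^o$ and $\Omega$ is sufficiently close to the origin;

3) only reactive power is controlled, $|V_0-V^o|$ is sufficiently small, and $\Omega$ is sufficiently close to the origin.

The thresholds do not depend on $\mu$ or $\vartheta$.

*Proof.* In each case $\Phi$ is convex on $\Omega$. In case 1) it is a convex quadratic. In case 2) we have $\theta<0$, so (2) is positive definite. In case 3) the first term of (2) is positive definite in $q$ and dominates the second. Continuity extends the last two statements to a neighborhood of the origin.

Thus, for a small fixed step size, the projected gradient map $\mathcal T$ is a contraction on $\Omega$ with a uniform factor $\lambda<1$. Let $s^\star$ be its fixed point and put $\bar\lambda=(1+\lambda)/2$.

We quantize differences, as in Tsitsiklis and Luo (1987). Suppose all buses share $s^t\in\Omega$ with $|s^t-s^\star|\le R\bar\lambda^t$, where $R$ is the diameter of $\Omega$. Bus $j$ computes $\mathcal T_j(s^t)-s_j^t$, which has norm at most $2R\bar\lambda^t$. With $O(1)$ bits in total, the buses announce these differences to accuracy $(\bar\lambda-\lambda)R\bar\lambda^t$.

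Adding the announced differences and projecting onto $\Omega$ gives a common $s^{t+1}$ with error at most $R\bar\lambda^{t+1}$. Both $f$ and the residual are uniformly Lipschitz, so $O(\log(1/\varepsilon))$ rounds suffice. ∎

**Remark 3 (Role of joint control).** Control of both $p$ and $q$ creates flow directions that leave all voltages unchanged to first order. Along them, line losses lower the voltages quadratically. Under over-voltage this makes the penalty concave, however accurate the linearization is.

## 7. Conclusion

Linearizing the power flow can change the worst-case communication cost of voltage control from polynomial to logarithmic in $1/\varepsilon$. This happens on a fixed, balanced, homogeneous feeder with strongly convex costs, for any over-voltage at the substation, and even when any approximate KKT point is accepted. For global optimality the cost is exactly of order $1/\varepsilon$. A uniform linear rate on the AC model therefore needs an assumption beyond convexity of the individual costs, such as enough curvature to dominate the loss term in (2). The exact exponent for stationary points, which lies between $c$ and $2$, remains open.
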